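# THE ASYMPTOTIC VOLUME OF THE SET OF POLYGONAL PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be a convex polygon. A *pattern* (or T-tessellation) is a finite family of non-crossing segments in $K$, lying on different lines, such that every endpoint is either on $\partial K$ or in the interior of another segment. An endpoint of the second kind is a *junction*. We write $\Omega_n$ for the set of patterns with $n$ segments.

Lines carry the measure $d\mu=d\theta\,d\varrho$, where $(\theta,\varrho)$ are the polar coordinates of the foot of the normal. For $E\subset\Omega_n$ put
$$\lambda(E)=\frac1{n!}\int \#\{T\in E:\ T\text{ lies on }l_1,\dots,l_n\}\,d\mu(l_1)\cdots d\mu(l_n).$$
The set $\Omega^a$ of all patterns in the dilated polygon $aK$ has measure $\lambda(\Omega^a)=\sum_n a^n\lambda(\Omega_n)$. Up to an explicit factor, this is the normalising constant of the completely random T-tessellation of Kiêu, Adamczyk-Chauvat, Monod and Stoica [4].

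For the unit square Mikkov [5] proved that
$$\lambda(\Omega_n)<C^n\Big(\frac{\ln\ln n}{\ln n}\Big)^n,$$
and deduced that $\lambda(\Omega^a)$ is finite. Kahn [3] later bounded the number of patterns on any $n$ given lines. The proof of his Theorem 2.1 gives the bound $C^n\sup_y(1+y)^{n-y/4}$, which implies $\lambda(\Omega_n)\le (C/\ln n)^n$ with an undetermined constant. We replace these estimates by an asymptotic formula with three exact terms.

Let $D$ be the greatest length of a segment in $K$, and call the segments of this length *diameters*. A diameter $AB$ makes angles $\alpha_1,\alpha_2$ with the sides of $K$ at $A$, and angles $\beta_1,\beta_2$ with the sides at $B$. All four lie in $[0,\pi/2)$. Put
$$\kappa=\max_{AB}\sqrt{(\tan\alpha_1+\tan\alpha_2)(\tan\beta_1+\tan\beta_2)}.$$
We assume throughout that no two diameters have a common endpoint. This holds for rectangles, for regular polygons with an even number of sides, and for every polygon with only one diameter.

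**Theorem.** *As $n\to\infty$,*
$$\lambda(\Omega_n)=\left(\frac{D}{\ln n-\frac12\ln\ln n-2-\ln\kappa+o(1)}\right)^{n}.\tag{1}$$
*For the unit square, $D=\sqrt2$ and $\kappa=2$.*

The constant term in (1) determines the logarithm of the total volume up to a factor $1+o(1)$.

**Corollary.** *As $a\to\infty$,*
$$\ln\lambda(\Omega^a)\sim\frac{\kappa\,e^{aD+1}}{\sqrt{aD}}.$$
*For the square with side $a$, the right side equals $2^{3/4}a^{-1/2}e^{a\sqrt2+1}$.*

Define $\tau=\tau(n)$ and $M=M(n)$ by
$$n=\tau DM,\qquad M=\frac{\kappa\,e^{\tau D+1}}{\sqrt{\tau D}}.\tag{2}$$
Then $\tau D=\ln n-\frac12\ln\ln n-1-\ln\kappa+o(1)$. So (1) says that $\lambda(\Omega_n)^{1/n}=D/(\tau D-1+o(1))$, or equivalently
$$\ln\big(\tau^n\lambda(\Omega_n)\big)=(1+o(1))M.\tag{3}$$

In Section 2 we introduce coordinates and split $\Omega_n$ into two sets $\Omega_n'$ and $\Omega_n''$. Sections 3 and 4 bound their measures from above. Section 5 gives the matching lower bound, and Section 6 proves the Corollary.

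Several ingredients come from earlier work.

- Growing a pattern by a random particle system is due to Arak and Surgailis [2] and to Arak, Clifford and Surgailis [1].
- Separating the long segments, and gaining a factor $(k!)^{-2}$ from $k$ segments that cross a strip without meeting, are Mikkov's ideas [5].
- Reconstructing a pattern from a short code is the method of Kahn [3]. His example of parallel chords joined by rungs ([3], Lemma 5.1) is the prototype of the construction in Section 5.

The exact constants come from three further steps: an economical code for the beginnings of the long segments, a collision rule adapted to the corners of $K$, and a count of the ways in which long segments can stop near these corners.

Below, $n$ is large and sets of measure zero are ignored. Constants, including those in $O(\cdot)$, depend only on $K$ and on parameters declared to be fixed. We use two standard expressions for $\mu$. If a line meets a given segment at arc length $s$ and angle $\varphi\in(0,\pi)$, then
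$$d\mu=\sin\varphi\,ds\,d\varphi.\tag{4}$$
Thus the lines meeting a segment of length $l$ have measure $2l$, and those meeting a convex polygon have measure equal to its perimeter. If a line meets the two sides of a strip of width $H$ at coordinates $u$ and $v$, then
$$d\mu=H^{-1}\big(1+(u-v)^2/H^2\big)^{-3/2}du\,dv.\tag{5}$$

## 2. Coordinates of a pattern

Put
$$\delta=\tau^{-2/3},\qquad \varepsilon=\exp(-\tau^{1/4}),\qquad h=\varepsilon^3 .$$
We shall use that $\tau\delta^2\to0$ and that $\ln\tau\ll\ln(1/h)\ll\tau\delta$.

**Three types of segments.** Let $AB$ be a diameter, and let $x,x'\in K$ be close to $A,B$. Since $\alpha_i,\beta_i<\pi/2$, we have $|x-x'|\le D-c(|x-A|+|x'-B|)$ with some $c>0$. By compactness there are $r_0,C_0>0$ with the following property: if $r\le r_0$, then every segment in $K$ longer than $D-r$ has its endpoints at distance less than $C_0r$ from those of a diameter.

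Any two diameters intersect. Otherwise they would be opposite sides of a convex quadrilateral, one of whose diagonals would be longer than $D$. By our assumption they cross at interior points. Hence, if $r_0$ is small, all segments of a pattern that are longer than $D-r_0$ lie near one diameter. We assign this diameter to the pattern, choosing arbitrarily if there are no such segments.

Fix a unit vector perpendicular to no side and no diameter of $K$, and rotate it by the angles $3j\varepsilon^2$, $1\le j\le\lceil1/\varepsilon\rceil$. A segment is within angle $\varepsilon^2$ of being perpendicular to at most one of the resulting vectors. So for one of these vectors this happens for at most $\varepsilon n$ segments. We assign the first such vector $\xi$ to the pattern.

There are $O(1/\varepsilon)=e^{o(M)}$ pairs $(AB,\xi)$. In the upper bounds we may therefore fix the pair, and all integrals in Sections 2–4 are over the patterns to which it is assigned.

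Cut the plane into strips of width $h$ perpendicular to $\xi$. A segment is called

- *main* if it is longer than $D-\delta$;
- *medium* if it is not main and crosses one of the strips from side to side;
- *short* otherwise.

Main and medium segments are called *long*. Their numbers are denoted by $m$ and $k$ respectively. By the choice of $\xi$, all but at most $\varepsilon n$ short segments have length at most $4\varepsilon$. The total length of the short segments is thus $O(\varepsilon n)$.

Let $J$ be the number of junctions formed by two short segments. We define
$$\Omega_n'=\{J>M\tau^{-1/5}\},\qquad \Omega_n''=\{J\le M\tau^{-1/5}\}.$$

Sort the medium segments into $O(1/h)$ *classes* according to the first strip they cross. The main segments form one more class. They all cross a strip perpendicular to $\xi$, of width $h_0>0$ independent of $n$, centred at the midpoint of $AB$.

The members of a class meet both sides of its strip in the same order, and we list their lines in this order. By (5), the possible lists of $q$ lines for a strip of width $H$ have measure at most
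$$\frac{(D^2/H)^q}{(q!)^2}.\tag{6}$$

**The code.** Take a line $\Gamma$ perpendicular to $\xi$, and call the distance from $\Gamma$ *time*. A segment that misses $\Gamma$ begins at its endpoint nearer to $\Gamma$ and ends at the other. A segment that crosses $\Gamma$ begins on $\Gamma$ and has two ends. A junction is a *birth* if a segment begins there, and a *collision* if a segment ends there.

The junctions and $\Gamma$ divide the segments into *edges*. On each side of $\Gamma$ there are at most $3n$ edges. Number them by their starting times, breaking ties from left to right. The number of an edge is known as soon as it starts.

A long segment begins on $\Gamma$, on $\partial K$, or on another segment. In the first two cases its line determines its beginning. In the third case we call the segment $S$ *attached*, and denote by $E(S)$ the edge that ends where $S$ begins. Different attached segments have different edges $E(S)$. The attached members of a class lie on the same side of $\Gamma$ as its strip.

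The *code* of a class consists of the following data:

a) for each of its lines, which of the three cases occurs;

b) the set of numbers of the edges $E(S)$, each with the side on which $S$ leaves that edge;

c) the shape of the binary search tree obtained by inserting the attached members in order of the numbers of $E(S)$, with their order in the strip as the key.

Item b) does not say which line belongs to which edge. A class with $q\le n$ members has at most
$$3^q\,\frac{(6n)^q}{q!}\,4^q=\frac{(72n)^q}{q!}\tag{7}$$
possible codes.

**Lemma 1.** *Suppose that the lines and codes of all classes are given, and that the pattern is revealed in order of time. When an edge $E(S)$ starts, the line of $S$, and hence its beginning, can be determined.*

*Proof.* We use induction on the number of the edge. For an attached member $S'$ of the class of $S$, consider the path that follows $E(S')$ and then $S'$ up to the strip. If $E(S')$ precedes $E(S)$, we know by induction which edge this path occupies just after $E(S)$ starts.

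If that edge is $E(S)$, then $S$ begins on $S'$, and the recorded side gives the order of $S$ and $S'$ in the strip.

Otherwise the paths of $S$ and $S'$ occupy different edges, and they cannot meet afterwards. Indeed, their first meeting would be a collision. The edges $E(S)$ and $E(S')$ end at births, so this would be a collision of $S$ with $S'$. But neither segment ends before crossing the strip. The present order of the two paths is therefore their order in the strip.

We can thus compare $S$ with all previously inserted members, which locates its vertex in the search tree. The shape of the tree gives the rank of this vertex among the attached members, and a) then gives the line. ∎

**The density.** Choose a bounded *rate* $\gamma$ on the segments, on $\partial K$ and on $\Gamma\cap K$. On a segment it may depend on the point and on the type of the segment. Choose also a *collision rule*, which gives, for each point and pair of types, the probability that one or the other of two colliding segments stops. Put
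$$f(T)=\prod_{S\text{ short}}\gamma(\text{beginning of }S)\prod_{\text{collisions}}\mathbf P(\text{outcome seen in }T)\;\exp\Big(-2\int_{T\cup\partial K\cup(\Gamma\cap K)}\gamma\,ds\Big).$$
In the first product, $\gamma$ is the rate of the segment, boundary or line on which $S$ begins.

**Lemma 2.** *Let $X=\tau^5e^{2\tau D-\tau\delta}$, and let $\Phi\ge0$ be a function of the list of main lines. Then*
$$\int f\,\Phi\,X^{k}\,d\lambda\le e^{o(M)}\sum_m N_m\int\Phi\,d\mu^{m},\tag{8}$$
*where the last integral is over the possible lists of $m$ main lines, and $N_m=(72n)^m/m!$. If $\Gamma$ passes through the midpoint of $AB$, one may take $N_m=1$.*

*Proof.* Fix the lines and codes of all classes, and grow a random figure as follows. Start segments from $\Gamma\cap K$ according to a Poisson process of intensity $\gamma\sin\varphi\,ds\,d\varphi$. Let time run first on one side of $\Gamma$ and then on the other. Growing segments emit new segments forward in time, with intensity $\gamma\sin\varphi\,ds\,d\varphi$. So does $\partial K$, in the directions that enter $K$. All these random segments are treated as short.

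Long segments are started as the codes and Lemma 1 prescribe. Collisions are decided by the rule, and segments stop at $\partial K$. The run is abandoned if the codes cannot be followed, or if more than $n$ segments appear.

Each pattern with the given long lines and codes is produced by one run. Consider the density of this run with respect to the variables $\sin\varphi\,ds\,d\varphi$ of its successive short segments. It is the product of their rates, the collision probabilities, and the probability of no further emission. The total intensity is at most $2\gamma$ per unit length, so the density is at least $f(T)$.

The carrier of each new segment is known from the preceding history. Applying (4) successively therefore turns these variables into the measure $\mu$ of the short lines. Hence the integral of $f$ over the short lines, summed over the patterns with the given long lines and codes, is at most 1.

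It remains to sum over the codes and integrate over the long lines. By (6) and (7), each medium class contributes at most
$$\sum_q\frac{(72nD^2X/h)^q}{(q!)^3}\le\exp\big(3(72nD^2X/h)^{1/3}\big).$$
By (2), $nX\le\tau^CM^3e^{-\tau\delta}$. So the logarithm of the product over all medium classes is at most $\tau^Ch^{-4/3}e^{-\tau\delta/3}M=o(M)$.

The main class gives the sum in (8). If $\Gamma$ passes through the midpoint of $AB$, all main segments begin on $\Gamma$, and this class has only one code. ∎

## 3. Evaluation of the measure of $\Omega_n'$

Take $\Gamma$ outside $K$. Moving $\Gamma$ to the opposite side of $K$ interchanges births and collisions. At the cost of a factor 2, we may therefore consider only patterns in which at least half of the $J$ junctions between short segments are births.

Put $\tau_1=\tau-(2/D)\ln\tau$. Let $\gamma=\tau_1\varepsilon^{-1/2}$ on short segments, and $\gamma=\tau_1$ elsewhere. When a long segment collides with a short one, let the long one stop with probability $1/\tau$. Decide all other collisions by a fair coin.

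Apart from powers of $\tau_1$, the junctions between short segments contribute at least $\varepsilon^{-J/4}2^{-J/2}\ge\varepsilon^{-J/5}$ to $f$. Every segment has just one end. Therefore
$$f\ge\tau_1^{\,n-m-k}\,\varepsilon^{-J/5}\,\tau^{-m-k}\Big(1-\frac1\tau\Big)^n\exp\Big(-2\tau_1\big(mD+k(D-\delta)\big)-C\tau\sqrt\varepsilon\,n-C\tau\Big),$$
and so
$$\tau_1^n\,\varepsilon^{-J/5}\le e^{CM}f\,X^k\big(\tau^2e^{2\tau_1D}\big)^m .$$

By (2), $n\tau^2e^{2\tau_1D}=O(M^3)$. Lemma 2, together with (6) for $H=h_0$, bounds the integral of the right side by
$$e^{CM}\sum_m\frac{(CM^3)^m}{(m!)^3}\le e^{C'M}.$$
Finally, $(\tau/\tau_1)^n\le e^{CM\ln\tau}$, while $\varepsilon^{-J/5}\ge\exp(M\tau^{1/20}/5)$ on $\Omega_n'$. Hence
$$\tau^n\lambda(\Omega_n')\le\exp\Big(CM\ln\tau-\tfrac15M\tau^{1/20}\Big)\le1.\tag{9}$$

## 4. Evaluation of the measure of $\Omega_n''$

Take Cartesian coordinates $(y,t)$ with $A=(0,-D/2)$ and $B=(0,D/2)$. Let $g_B(y)=y\cot\beta_1$ for $y\ge0$ and $g_B(y)=|y|\cot\beta_2$ for $y<0$. Define $g_A$ in the same way from $\alpha_1,\alpha_2$. If $AB$ is a side of $K$, we place $K$ in $y\ge0$ and use only these values of $y$.

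The polygon lies in the set
$$-D/2+g_A(y)\le t\le D/2-g_B(y)$$
and coincides with it near $A$ and $B$. Since $\int e^{-2\tau g_B}dy=(\tan\beta_1+\tan\beta_2)/(2\tau)$, formula (2) gives
$$\frac{\tau e^{2\tau D}}{D}\int e^{-2\tau g_A}dy\int e^{-2\tau g_B}dy\le\Big(\frac M{2e}\Big)^2,\tag{10}$$
with equality for a diameter at which $\kappa$ is attained.

**The rates and the rule.** Fix $\eta>0$. For $w\ge0$ define $P(w)\in(0,1)$ by
$$P(w)-\ln P(w)=1+\eta+w .\tag{11}$$
Then $P(w)\le\min(P(0),e^{-w})$, and
$$Q:=\frac{P}{1-P}=-P'.$$
On $K$ put
$$d_A=\frac D2+t-\min(g_A(y),C_1\delta),\qquad d_B=\frac D2-t-\min(g_B(y),C_1\delta),$$
$$p=P\big(2\tau\min(d_A,d_B)\big).$$
Main segments lie in $|y|\le C_0\delta$, and we take $C_1$ so large that the truncation has no effect there. The function $\ln(1-p)$ is bounded and has Lipschitz constant $O(\tau)$. Also
$$\frac1{1-p}\le1+Q(2\tau d_A)+Q(2\tau d_B).\tag{12}$$

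Let $\Gamma$ pass through the midpoint of $AB$. Take $\gamma=\tau/(1-p)^2$ on $\Gamma$, and $\gamma=\tau/(1-p)$ elsewhere. The collision rule is as follows.

- If a main segment meets a segment of another type at $x$, the main one stops with probability $p(x)$.
- If a medium segment meets a short one, the medium one stops with probability $\tau^{-2}$.
- Between segments of the same type a fair coin decides.

We estimate $\tau^n/f$ by charging to each segment one factor $\tau$, its part of the exponential, the collisions at its own ends and, if it is short, the rate at its beginning. The integrals over $\partial K$ and $\Gamma$ contribute $e^{O(\tau)}$.

**1) Short segments.** Multiply the rate at the beginning of a short segment by the factors $1-p$ at those of its ends that lie on main segments. The result is at least $\tau e^{-C\tau\varepsilon}$ if the length is at most $4\varepsilon$. For the other short segments, at most $\varepsilon n$ in number, it is at least $\tau/C$.

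The ends on medium and short segments contribute at least $(1-\tau^{-2})^{2n}2^{-J}$ to $f$. The integral of $\gamma$ over the short segments is $O(\tau\varepsilon n)$. On $\Omega_n''$ the total charge of the short segments is therefore at most $e^{o(M)}$.

**2) Medium segments.** We claim that every medium segment $S$ satisfies
$$\int_S\frac{ds}{1-p}\le D-\frac\delta2 .\tag{13}$$
Outside discs of radius $O(\delta)$ about $A$ and $B$ we have $d_A,d_B\ge\delta$. There the last two terms of (12) are $O(e^{-2\tau\delta})$. Their integral over $S$ is thus always $O(\delta)$, which proves (13) if $|S|\le D-r_0$.

A longer segment lies near a diameter. If this is not $AB$, the segment avoids the discs. If it is $AB$, then, $r_0$ being small, $d_A$ and $d_B$ vary monotonically along $S$ with speed at least $1/2$. In both cases the integral of these two terms is $O(1/\tau)=o(\delta)$. Since $|S|\le D-\delta$, (13) follows.

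A medium segment has at most two ends, and each contributes at least $\tau^{-2}$ to $f$. Its charge is therefore at most $\tau^5e^{2\tau D-\tau\delta}=X$.

**3) Main segments.** Let $S$ have endpoints $x_A,x_B$ near $A,B$. Let it meet the levels $t=-D/2+C_0\delta$ and $t=D/2-C_0\delta$ at $y=v$ and $y=u$ respectively. Its slope $dy/dt$ is $O(\delta)$, so
$$|S|+d_A(x_A)+d_B(x_B)=D-g_A(v)-g_B(u)+O(\delta^2).$$
Along $S$ the functions $d_A,d_B$ vary monotonically with speed $1+O(\delta)$. From (12) and $Q=-P'$ we get
$$2\tau\int_S\frac{ds}{1-p}\le2\tau|S|+p(x_A)+p(x_B)+O(\delta).$$
Using (11) and $\tau\delta^2\to0$, we obtain
$$\frac{\tau}{p(x_A)p(x_B)}\exp\Big(2\tau\int_S\frac{ds}{1-p}\Big)\le G(u,v):=\tau\,e^{2+2\eta+o(1)}\,e^{2\tau(D-g_A(v)-g_B(u))},\tag{14}$$
where the term $o(1)$ does not depend on $S$.

An end $x$ of $S$ contributes at least $p(x)$ to $f$, unless it lies on another main segment. In that case it contributes $1/2\ge p(x)/2$. So (14) bounds the charge of $S$, apart from a factor 2 for each end on a main segment.

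**4) Junctions of two main segments.** Let the main segments be $S_1,\dots,S_m$, with $u_1<\dots<u_m$ and $v_1<\dots<v_m$. Suppose that $S_i$ and $S_j$, $i<j$, meet near $B$. Similar triangles give
$$u_j-u_i\le C\delta\,(v_j-v_i).$$
Every $S_q$ with $i<q<j$ stops below this junction. It follows that any two of the intervals $[i,j]$ so obtained are nested or have disjoint interiors. Indeed, if $i<i'<j<j'$, each of the two junctions would be below the other.

A maximal interval $[i,j]$ accounts for at most $j-i$ junctions. This is because each of them is the upper end of one of $S_i,\dots,S_j$, and one of these segments passes beyond them all. The sum of $u_j-u_i$ over the maximal intervals is at most $C\delta(v_m-v_1)\le C_2\delta^2$.

Let $\nu(u)$ be the greatest number of differences $u_{i+1}-u_i$ whose sum is at most $C_2\delta^2$. We have shown that at most $\nu(u)$ junctions of main segments lie near $B$. In the same way at most $\nu(v)$ lie near $A$. Combining 1)–4), we have on $\Omega_n''$
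$$\tau^n\le e^{o(M)}f\,X^k\,2^{\nu(u)+\nu(v)}\prod_{i=1}^mG(u_i,v_i).\tag{15}$$

**Integration.** Regard $u_1<\dots<u_m$ as an ordered sample from the density proportional to $e^{-2\tau g_B}$. This density is $O(\tau)$. Its distribution function therefore maps differences with sum at most $C_2\delta^2$ to uniform spacings with sum at most $\zeta=O(\tau\delta^2)=o(1)$.

The sum of $j$ specified uniform spacings has the law of the $j$th uniform order statistic. It is at most $\zeta$ with probability at most $\binom mj\zeta^j$. Hence
$$\mathbf E\,2^{\nu(u)}\le\sum_j\binom mj^2(2\zeta)^j\le\big(1+\sqrt{2\zeta}\big)^{2m}.$$
The same holds for $v$.

Now apply Lemma 2 with $N_m=1$ to (15). By (5), $d\mu\le du\,dv/(D-2C_0\delta)$. The two orderings give the factor $(m!)^{-2}$. Using (10) and (14), we find
$$\tau^n\lambda(\Omega_n'')\le e^{o(M)}\sum_m\frac{\big(e^{\eta+o(1)}M/2\big)^{2m}}{(m!)^2}\le\exp\big((e^{\eta}+o(1))M\big).\tag{16}$$
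Since $\eta>0$ is arbitrary, (9) and (16) give the upper bound in (3).

## 5. Evaluation of the measure of $\Omega_n$ from below

Take a diameter at which $\kappa$ is attained, with the coordinates of Section 4. Fix an integer $b\ge2$ and a number $R>0$. Put $r=\lfloor M/(2b)\rfloor$ and $m=br+1$, so that $m=M/2+O(1)$.

Choose lines $l_0,\dots,l_{br}$, where $l_i$ passes through $(v_i,-D/2)$ and $(u_i,D/2)$, subject to
$$2\tau g_A(v_i)\le R,\quad 2\tau g_B(u_i)\le R,\quad 0<v_{i+1}-v_i\le\tau^{-6},\quad 0<u_{i+1}-u_i\le\tau^{-6}.\tag{17}$$
These lines do not meet in $K$, and their slopes are $O(1/\tau)$. Up to errors $O(\tau^{-2})$, the chord $l_i\cap K$ runs from the level $-D/2+g_A(v_i)$ to the level $D/2-g_B(u_i)$.

On $l_0,l_b,\dots,l_{br}$ we draw the whole chords. They divide the family into $r$ blocks. In each block we stop the inner lines near $A$ and near $B$ by a system of rungs, which we call a *cap*.

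**Caps.** We describe a cap near $B$, numbering the lines of the block $0,\dots,b$. It is given by the following data:

- a family $\mathcal F$ of integer intervals $I\subset[0,b]$ of length at least 2, containing $[0,b]$, any two of which are nested or have disjoint interiors;
- numbers $x_I>0$, with $x_I>x_{I'}$ whenever $I\subsetneq I'$;
- angles $\varphi_I\in(0,\pi)$.

The rung of $I=[i,j]$ leaves $l_i$ at the level $D/2-g_B(u_0)-x_I/(2\tau)$, at angle $\varphi_I$, and stops on $l_j$. An inner line $l_q$ stops on the rung of the smallest interval $I(q)\in\mathcal F$ that has $q$ in its interior. By (4), the line of a rung satisfies
$$\tau\,d\mu\ge\tfrac12\sin\varphi_I\,d\varphi_I\,dx_I .\tag{18}$$

Define $W_1=1$ and, for $b\ge2$,
$$W_b=\sum_{\mathcal F}\int\exp\Big(-\sum_{q=1}^{b-1}x_{I(q)}\Big)\prod_{I\in\mathcal F}\tfrac12\sin\varphi_I\,d\varphi_I\,dx_I .$$
The angles integrate to 1. The points $q$ with $I(q)=[0,b]$ divide $[0,b]$ into at least two parts, and each part of length greater than 1 carries a cap of its own. Subtracting $x_{[0,b]}$ from the other variables and integrating over it, we get
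$$W_b=\frac1{b-1}\sum_{j\ge2}\ \sum_{b_1+\dots+b_j=b}W_{b_1}\cdots W_{b_j}.$$
For $W(z)=\sum_b W_bz^b$ this reads $zW'-W=W^2/(1-W)$, whence $W=ze^W$. This is the equation of Cayley's tree function, so
$$W_b=\frac{b^{\,b-1}}{b!},\qquad \frac{\ln W_b}{b}\to1 .\tag{19}$$

For each $\mathcal F$, restrict the parameters to a fixed compact set on which the $x_I$ are positive and distinct and $0<\varphi_I<\pi$. Choose these sets so that the restricted sum is at least $W_b/2$. The rungs then have length $O(\tau^{-6})$. Their levels differ by at least $c/\tau$ from one another and from the ends of the chords of the block.

For $I=[i,j]\in\mathcal F$, the segments on $l_i$ and $l_j$ pass beyond the rung of $I$, and those between them stop on or below it. So for large $n$ the $m$ lines and the $2r$ caps form a pattern, which we call the *skeleton*. It has $n_0\le3m$ segments, and at least one segment ends on each rung.

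The total length $L$ of the $m$ segments on the lines $l_i$ satisfies
$$2\tau L\ge\sum_i2\tau\big(D-g_A(v_i)-g_B(u_i)\big)-\sum_{\text{caps}}\sum_qx_{I(q)}-O(M/\tau).\tag{20}$$
Since also $L\le mD$, we have $2\tau L=n+O(M)$.

**The remaining segments.** We add $N=n-n_0$ disjoint chords of cells of the skeleton; these are the splits of [4]. There are $O(M)$ cells between $l_0$ and $l_{br}$. They are convex, and the sum of their perimeters, which is the total measure of their chords, is at least $2L-2D$.

Each cell lies within $O(\tau^{-6})$ of the first line of its block. Discard the chords that make an angle less than $\tau^{-2}$ with this line. This removes measure $O(M\tau^{-2})$ in all, and the remaining chords have length $O(\tau^{-4})$.

A chord already chosen thus excludes chords of measure $O(\tau^{-4})$. All chosen chords together exclude measure $O(n\tau^{-4})=O(M\tau^{-3})$. So the measure of the admissible sets of $N$ chords, multiplied by $\tau^N$, is at least $\Lambda^N/N!$, where $\Lambda=2\tau L-CM/\tau$.

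We have $N-\Lambda=O(M)$ and $\Lambda\sim n$. Stirling's formula gives
$$\ln\frac{\Lambda^N}{N!}=\Lambda-O\Big(\frac{(N-\Lambda)^2}{\Lambda}+\ln n\Big)=2\tau L-o(M).\tag{21}$$
No pattern is obtained twice. Indeed, the added chords are exactly the segments shorter than $D/2$ on which no segment ends.

**Integration.** Insert (20) into (21) and integrate over the caps. By (18), each cap gives a factor at least $W_b/2$. For the lines $l_i$, formula (5) gives $d\mu=(1+O(\tau^{-2}))\,du\,dv/D$.

The first two conditions in (17) multiply each integral in (10) by $1-e^{-R}$. The upper bounds on the differences cost only a factor $1-o(1)$. To see this, note that the normalised densities of $u$ and $v$ are at least $c\tau$ on intervals of length $O(1/\tau)$. A sample of size $m$ therefore has a gap exceeding $\tau^{-6}$ with probability at most $C\tau^5\exp(-cm\tau^{-5})$.

Using equality in (10), we arrive at
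$$\tau^n\lambda(\Omega_n)\ge e^{-o(M)}\Big(\frac{W_b}2\Big)^{2r}\frac1{(m!)^2}\Big(\frac{(1-e^{-R})M}{2e}\Big)^{2m}.$$
Since $m=M/2+O(1)$, it follows that
$$\liminf_{n\to\infty}\frac{\ln\big(\tau^n\lambda(\Omega_n)\big)}{M}\ge\frac1b\ln\frac{W_b}2+\ln(1-e^{-R}).$$
By (19), the right side tends to 1 as $b,R\to\infty$. This gives the lower bound in (3) and completes the proof of the Theorem. ∎

## 6. Evaluation of the measure of $\Omega^a$

Put $s=\tau D$, $s_0=aD$, $x=s-s_0$ and $M_0=\kappa e^{s_0+1}/\sqrt{s_0}$. By (2) and (3),
$$\ln\big(a^n\lambda(\Omega_n)\big)=M\Big(1+o(1)-s\ln\frac s{s_0}\Big),\tag{22}$$
where $o(1)$ depends only on $n$. Choosing $n$ so that $s$ is nearest to $s_0$ gives $\ln\lambda(\Omega^a)\ge(1-o(1))M_0$.

For the upper bound we use $s\ln(s/s_0)\ge x$ and divide the terms of the series $\sum_n a^n\lambda(\Omega_n)$ into three groups.

1) If $s\le s_0/2$, then $n=O(\sqrt{s_0}\,e^{s_0/2})$. Since $\lambda(\Omega_n)$ is bounded, the logarithm of the term is at most $C+n\ln a=o(M_0)$.

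2) If $s_0/2<s<s_0+3$, then (22) is at most
$$M_0\sqrt{s_0/s}\;e^x\big(1-x+o(1)\big)\le(1+o(1))M_0 .$$
Here we used that $e^x(1-x)\le1$, and that this function tends to 0 as $x\to-\infty$.

3) If $s\ge s_0+3$, then (22) is at most $-\frac n2\ln(1+3/s_0)$. These terms have sum $O(s_0)$.

The first two groups contain $e^{o(M_0)}$ terms. Hence $\ln\lambda(\Omega^a)\le(1+o(1))M_0$, and the Corollary is proved. ∎

## АСИМПТОТИКА МЕРЫ МНОЖЕСТВА ПОЛИГОНАЛЬНЫХ МОЗАИК

**Резюме**

Пусть $K$ — выпуклый многоугольник диаметра $D$, никакие два диаметра которого не имеют общего конца. Для мозаик в $K$ из $n$ отрезков с Т-образными узлами доказано, что
$$\lambda(\Omega_n)^{1/n}=\frac{D}{\ln n-\frac12\ln\ln n-2-\ln\kappa+o(1)},$$
где $\kappa$ явно выражается через углы при концах диаметра. Отсюда для многоугольника $aK$ выводится соотношение $\ln\lambda(\Omega^a)\sim\kappa e^{aD+1}/\sqrt{aD}$ при $a\to\infty$.
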